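\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Dm}{D_{\rm m}}
\newcommand{\Dc}{D_{\rm c}}
\newcommand{\Rc}{R_{\rm c}}
\newcommand{\tf}{\tau_{\rm flat}}
\newcommand{\Pn}{P_Y^{\otimes n}}
\newcommand{\haar}{\mathsf{m}}
\newcommand{\Nb}{\bar N}

\title{\textbf{Soft Covering and Hypothesis Testing:\\ Exact Pre-Factors in the Neyman--Pearson Tradeoff Zone}}
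\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the likelihood ratio test, with threshold $\tau$, between the i.i.d.\ output distribution of a finite-alphabet discrete memoryless channel (DMC) and the output mixture of a random fixed-composition codebook of rate $R$. Merhav found the exponents of its false-alarm (FA) and missed-detection (MD) probabilities and left their sub-exponential pre-factors open. We determine these pre-factors throughout the tradeoff zone $0<R<I(X;Y)$, $\tf(R)<\tau<I(X;Y)-R$, where $\tf(R)$ is the threshold at which the FA exponent starts to grow. For channels without zero entries, this zone contains every positive rate and threshold at which both exponents are positive.

For every DMC, both pre-factors have the exact order $n^{-\kappa}$, and the zone splits into two phases. In the sparse phase and on the phase boundary, $\kappa=1/2$. In the frozen phase, which lies at negative thresholds, $\kappa=\frac{1+\rho}{2}+\frac{1-\rho}{2}d$. Here $\rho\in(0,1)$ is a Lagrange multiplier, and $d$ is an integer that vanishes for channels without zero entries. We also find the leading coefficients, assuming $d=0$ in the frozen phase. In lattice cases they may oscillate with $n$, and outside the frozen phase we then exclude block lengths at which the threshold approaches a lattice point. The same asymptotics hold for individual codebooks, apart from a fraction $\exp\{-ce^{nR}\}$ of the ensemble, and the rate $R$ in this bound cannot be increased.
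\end{abstract}

\section{Introduction}

Soft covering, which goes back to Wyner \cite{Wyner} and to Han and Verd\'u \cite{HV}, concerns how well the channel output induced by a codebook imitates a product distribution. Below the mutual information the imitation fails, and one may ask how reliably an observer can detect the failure.

Merhav \cite{M1} posed this as a Neyman--Pearson problem. The observer knows a random fixed-composition codebook $\calC$ of rate $R$. To decide between $\Pn$ and the output mixture $P_{Y^n|\calC}$, the observer compares the normalized log-likelihood ratio with a threshold $\tau$. The main theorem of \cite{M1} gives the exponents of the averaged FA and MD probabilities, $\alpha_n$ and $\beta_n$, and so determines them up to factors $e^{o(n)}$. The polynomial pre-factors, and the possibility that they undergo phase transitions of their own, are listed there as an open direction.

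We settle this question in the tradeoff zone $0<R<I(X;Y)$, $\tf(R)<\tau<I(X;Y)-R$. Two mechanisms compete there. In the \emph{sparse} phase, the likelihood ratio reaches the threshold because a single codeword happens to fit the observation, and the pre-factor is of order $n^{-1/2}$. In the \emph{frozen} phase, the observation has an atypical type, for which the best few codewords of a typical codebook already contribute at the level of the threshold. For channels without zero entries, the likelihood ratio then has a stable or semi-stable conditional limit law, and the pre-factor is of order $n^{-(1+\rho)/2}$ with $0<\rho<1$. On the boundary between the phases, the sparse formula holds with an extra factor $1/2$.

We turn to earlier work. Above the mutual information, exact soft covering exponents are known for relative entropy \cite{PTM}, R\'enyi divergences \cite{YT} and total variation \cite{YC}. Doubly exponential concentration over the codebook was shown by Cuff \cite{Cuff}, and our use of bounded differences for this purpose follows \cite{YC}. Below the mutual information, strong converse exponents were found by He, Pradhan and Winter \cite{HPW}, by Li, Li and Yu \cite{LLY}, and for classical-quantum channels by Cheng \emph{et al.} \cite{CGLQ}. Weinberger and Merhav \cite{WM} derived exponents for telling a codeword from noise. Chen and Cao \cite{CC} studied the detection of a local channel perturbation at rates within $O(n^{-1/2})$ of the mutual information.

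Our methods have two further precedents. In channel coding, Altu\u{g} and Wagner \cite{AW}, Scarlett, Martinez and Guill\'en i F\`abregas \cite{SMG}, and Honda \cite{Honda} refined the random coding exponent by nesting estimates of Bahadur--Rao type \cite{BR}. The power $(1+\rho)/2$ and the special role of singular channels both appear in that literature, and we borrow the nesting idea from it. Stable limits for sums of random exponentials are known from the random energy model \cite{BKL,BBM}. A statistical-physics view of soft covering is developed in \cite{M3}.

The closest works are \cite{M1} and its sequel \cite{M2}, which shows that almost every codebook has the ensemble exponents. Within the tradeoff zone, we go beyond them in three ways.
\begin{enumerate}
\item \emph{Exact order.} For every DMC, we determine $\alpha_n$ and $\beta_n$ up to constant factors (Theorem~\ref{thm:main}).
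\item \emph{Exact coefficient.} We determine them up to factors $1+o(1)$ (Theorems~\ref{thm:main} and~\ref{thm:lattice}). In the frozen phase this requires a connected, non-singular channel. Elsewhere, in the lattice case, the threshold must stay away from the lattice points.
\item \emph{Individual codebooks.} The probabilities of a single codebook obey the same estimates, except with doubly exponentially small probability. The rate in the double exponent is the best possible (Theorem~\ref{thm:typical}).
\end{enumerate}
We also obtain the FA pre-factor at larger positive thresholds, for all positive rates (Proposition~\ref{prop:beyond}). We do not refine the exponents for $\tau\le\tf(R)$, nor the MD exponent outside the zone.

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:main} states the theorems. Section~\ref{sec:phase} locates the phases, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the appendix.

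\section{Notation Conventions and Basic Background}
\label{sec:notation}

Let $W$ be a DMC with finite alphabets $\calX$ and $\calY$, let $P_X$ be a rational input distribution, and let $P_Y$ be the output marginal. Letters of probability zero are discarded. We write $I=I(X;Y)$, and $n$ runs over the integers for which the type class $\calT(P_X)$ is non-empty. The relation $a_n\sim b_n$ means $a_n/b_n\to1$, and $a_n\asymp b_n$ means that the ratio eventually lies between two positive constants. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

The codebook $\calC$ consists of $M=\lfloor e^{nR}\rfloor$ words $x^n(m)$, drawn independently and uniformly from $\calT(P_X)$. Put
\[
P_{Y^n|\calC}(y^n)=\frac1M\sum_{m=1}^MW^n(y^n|x^n(m)),\qquad
\Lambda(y^n)=\frac1n\ln\frac{P_{Y^n|\calC}(y^n)}{\Pn(y^n)}.
\]
The error probabilities are
\[
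\alpha_n(\calC)=\Pn\{\Lambda\ge\tau\},\qquad \beta_n(\calC)=P_{Y^n|\calC}\{\Lambda<\tau\},
\]
and $\alpha_n$, $\beta_n$ are their expectations over $\calC$.

\paragraph{Information measures.}
Let $\calS=\{(x,y):W(y|x)>0\}$ and $\iota(x,y)=\ln[W(y|x)/P_Y(y)]$. For a function $\phi$ and an array $\delta$ on $\calS$, write $\phi(\delta)=\sum_{\calS}\phi(x,y)\delta(x,y)$. Let $\calQ$ be the set of distributions on $\calS$ with input marginal $P_X$, and let $Q_W=P_X\otimes W$. For $Q\in\calQ$, let $I_Q$ be its mutual information, $\Dm(Q)=D(Q_Y\|P_Y)$ and $\Dc(Q)=D(Q\|Q_W)$. These three functions are convex on $\calQ$, and
\begin{equation}
\Dm(Q)+I_Q=\Dc(Q)+\iota(Q),\qquad \Dm(Q)\le\Dc(Q).
\label{eq:identity}
\end{equation}
With $J(Q)=\Dm(Q)+[I_Q-R]_+$, the FA exponent of \cite[Theorem~1]{M1} is
\begin{equation}
\min\{J(Q):\ Q\in\calQ,\ J(Q)-\Dc(Q)\ge\tau\}.
\label{eq:merhav}
\end{equation}
Let $\tf(R)$ be the largest value of $\iota(Q)-R$ over the minimizers of $J$ on $\calQ$. The \emph{tradeoff zone} is the set of pairs $(\tau,R)$ with
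\begin{equation}
0<R<I,\qquad \tf(R)<\tau<I-R.
\label{eq:zone}
\end{equation}

\paragraph{Structure of the channel.}
Let $k$ be the number of connected components of the bipartite graph with edge set $\calS$. Call the channel \emph{singular} if, on $\calS$, the function $\iota$ is the sum of a function of $x$ and a function of $y$. Define
\[
d=\begin{cases}k-1&\text{if the channel is non-singular},\\ k&\text{if it is singular}.\end{cases}
\]
A channel with $I>0$ and no zero entries has $d=0$.

Let $V$ be the space of real arrays $\delta$ on $\calS$ with $\sum_y\delta(x,y)=0$ for all $x$. Put $\delta_Y(y)=\sum_x\delta(x,y)$ and $V_0=\{\delta\in V:\delta_Y=0\}$. Let $\LL$ and $\LL_0$ be the lattices of integer arrays in $V$ and $V_0$, and define the closed subgroups of $\RR$
\[
G_0=\overline{\iota(\LL)},\qquad H=\overline{\iota(\LL_0)}.
\]
The channel is singular exactly when $\iota$ vanishes on $V_0$, that is, when $H=\{0\}$.

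Let $\TT$ be a circle or the trivial group, and let $G$ be a closed subgroup of $\RR^j\times\TT$ with compact quotient. We denote by $\haar_{a+G}$ the $G$-invariant measure on the coset $a+G$, normalized so that $\haar_{a+G}([-L,L]^j\times\TT)\sim(2L)^j$ as $L\to\infty$. On the line, this is Lebesgue measure if $G=\RR$, and $h$ times counting measure if $G=h\ZZ$. By convention, $\haar_{a+\{0\}}$ is the unit mass at $a$.

We use two standard results.
\begin{enumerate}[label=(T\arabic*)]
\item\label{T1} \textbf{Bounded differences} \cite{McD}. Let $A$ be a function of $M$ independent variables that changes by at most $b$ when one of them is changed. Then $\Pr\{|A-\E A|\ge u\}\le2e^{-2u^2/(Mb^2)}$.
\item\label{T2} \textbf{Poisson sums} \cite{Sato}. Let $\{u_i\}$ be a Poisson process on $\RR$ whose intensity $\nu$ satisfies $\int\min\{1,e^u\}\,d\nu<\infty$. Then $S=\sum_ie^{u_i}$ has
\[
\E e^{-\theta S}=\exp\Big\{-\int(1-e^{-\theta e^u})\,\nu(du)\Big\}.
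\]
If $\nu(\RR)=\infty$, then $S$ has no atoms \cite[Theorem~27.4]{Sato}. The stable variable $S_\gamma$ with $\E e^{-\theta S_\gamma}=e^{-\theta^\gamma}$ has $\E S_\gamma^s=\Gamma(1-s/\gamma)/\Gamma(1-s)$ for $0<s<\gamma<1$.
\end{enumerate}

\section{Main Results}
\label{sec:main}

Fix $(\tau,R)$ in the zone \eqref{eq:zone}, put $t=R+\tau$, and consider the convex program
\begin{equation}
E=\min\{J(Q):\ Q\in\calQ,\ \iota(Q)\ge t\}.
\label{eq:E}
\end{equation}
Since $\min_\calQ\iota<t<I$, there is a unique real $r$ for which the tilted distribution
\begin{equation}
Q^\circ_{Y|X}(y|x)\propto P_Y(y)e^{r\iota(x,y)},\qquad (x,y)\in\calS,
\label{eq:tilt}
\end{equation}
has $\iota(Q^\circ)=t$. It is the minimizer of $\Dm(Q)+I_Q=D(Q\|P_X\times P_Y)$ subject to $\iota(Q)=t$. Put $\Rc=\Rc(t)=I_{Q^\circ}$. We call $(\tau,R)$ \emph{sparse} if $R<\Rc$, \emph{critical} if $R=\Rc$, and \emph{frozen} if $R>\Rc$.

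\begin{lemma}\label{lem:kkt}
\begin{enumerate}[label=(\alph*)]
\item The minimizer $Q^*$ in \eqref{eq:E} is unique and positive on $\calS$. It has $\iota(Q^*)=t$ and $I_{Q^*}\ge R$. There are unique numbers $0<s<\rho\le1$ such that $(1-\rho)(I_{Q^*}-R)=0$ and, with
\[
\gamma=\frac s\rho,\qquad \xi(y)=\frac1\rho\Big[\ln\frac{Q^*_Y(y)}{P_Y(y)}-\Dm(Q^*)\Big],
\]
the following holds on $\calS$ for some function $a$ of zero $P_X$-mean:
\begin{equation}
\ln\frac{Q^*_{Y|X}(y|x)}{Q^*_Y(y)}=\gamma[\iota(x,y)-t]-\xi(y)+a(x)+I_{Q^*}.
\label{eq:kkt}
\end{equation}
\item If $I_{Q^*}=R$, then $\iota$ and $\xi$ are linearly independent functionals on $V$.
\item We have $\rho=1$ if and only if $R\le\Rc$. In that case $Q^*=Q^\circ$ and $s=r$.
\end{enumerate}
\end{lemma}

The leading coefficients involve the covariance
\[
\langle\phi,\phi'\rangle=\sum_xP_X(x)\,\mathrm{Cov}_{Q^*}(\phi,\phi'\,|\,X=x),\qquad \sigma^2=\langle\iota,\iota\rangle>0.
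\]
At a frozen point with $d=0$, let $\sigma_\xi^2$ be the variance of $\xi$ under $Q_Y^*$. Choose an orthonormal basis $\phi_1,\dots,\phi_{|\calY|-1}$ of the zero-mean functions in $L^2(Q^*_Y)$, with $\phi_1=\xi/\sigma_\xi$. The matrix
\[
\Sigma_{il}=\langle\phi_i,\phi_l\rangle-\langle\phi_i,\iota\rangle\langle\phi_l,\iota\rangle/\sigma^2
\]
is positive definite because $d=0$. Let $\Omega$ be the matrix $(1-\rho)\mathrm{Id}+\rho\Sigma^{-1}$ with its first row and column deleted; an empty determinant equals $1$. Define
\begin{equation}
K=\begin{cases}
(2\pi\sigma^2)^{-1/2}&\text{sparse},\\[2pt]
\frac12(2\pi\sigma^2)^{-1/2}&\text{critical},\\[4pt]
\dfrac{\gamma\,\Gamma(1-\rho)}{\Gamma(1-s)\sqrt{2\pi\sigma_\xi^2\det\Omega}}
\left[\dfrac{\Gamma(1-\gamma)}{\gamma\sqrt{2\pi\sigma^2\det\Sigma}}\right]^{\rho}&\text{frozen, } d=0.
\end{cases}
\label{eq:K}
\end{equation}

\begin{theorem}\label{thm:main}
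Let $(\tau,R)$ lie in the tradeoff zone, and put
\[
\kappa=\begin{cases}\frac12&R\le\Rc,\\[2pt] \frac{1+\rho}2+\frac{1-\rho}2\,d&R>\Rc.\end{cases}
\]
\begin{enumerate}[label=(\alph*)]
\item For every DMC,
\[
\alpha_n\asymp n^{-\kappa}e^{-nE},\qquad \beta_n\asymp n^{-\kappa}e^{-n(E-\tau)}.
\]
\item If $R\le\Rc$, assume that $G_0=\RR$. If $R>\Rc$, assume that $d=0$, that $H=\RR$, and that the differences $\xi(y)-\xi(y')$ generate a dense subgroup of $\RR$. Then
\[
\alpha_n\sim\frac Ks\,n^{-\kappa}e^{-nE},\qquad \beta_n\sim\frac K{1-s}\,n^{-\kappa}e^{-n(E-\tau)}.
\]
\end{enumerate}
\end{theorem}

The non-lattice assumptions in (b) can be removed if the coefficients are allowed to depend on $n$. This matters in simple examples, since a channel with binary input and output never has $H=\RR$. Choose any $x^n\in\calT(P_X)$ and $y^n$ with $W^n(y^n|x^n)>0$, and put $u_n=\sum_i\iota(x_i,y_i)-nt$. For $R\le\Rc$, define a measure $\mu_n$ on $(0,\infty)$ by
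\begin{equation}
\int f\,d\mu_n=K\int f(e^u)e^{-su}\,\haar_{u_n+G_0}(du).
\label{eq:mu1}
\end{equation}
For $R>\Rc$, let $G$ be the closure of $\{(\xi(\delta),\iota(\delta)+H):\delta\in\LL\}$ in $\RR\times(\RR/H)$. Let $S(\lambda,w)$ be the Poisson sum of \ref{T2} with intensity $\lambda e^{-\gamma u}\haar_{w+H}(du)$. When $d=0$, put $a_n=(\sum_i\xi(y_i)-\frac12\ln n,\ u_n+H)$ and, for $f$ with $f(0)=0$,
\begin{align}
\int f\,d\mu_n&=\frac1{\sqrt{2\pi\sigma_\xi^2}}\;\E_\zeta\int e^{-\rho\eta}\;\E f\big(S(e^\eta g(\zeta),w)\big)\,\haar_{a_n+G}(d\eta,dw),
\label{eq:mu2}\\
g(\zeta)&=(2\pi\sigma^2\det\Sigma)^{-1/2}\exp\{-\tfrac12\zeta^{\top}(\Sigma^{-1}-\mathrm{Id})\zeta\}.
\label{eq:g}
\end{align}
Under $\E_\zeta$, the first coordinate of $\zeta\in\RR^{|\calY|-1}$ is zero and the others are independent standard normals. The cosets $u_n+G_0$ and $a_n+G$ do not depend on the chosen pair $(x^n,y^n)$.

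\begin{theorem}\label{thm:lattice}
Let $(\tau,R)$ lie in the tradeoff zone. If $R>\Rc$, assume that $d=0$. If $R\le\Rc$ and $G_0=h\ZZ$, restrict $n$ to a sequence along which the distance from $u_n$ to $h\ZZ$ is bounded away from zero. Then
\[
\alpha_n\sim\mu_n([1,\infty))\,n^{-\kappa}e^{-nE},\qquad
\beta_n\sim\Big(\int_{(0,1)}z\,\mu_n(dz)\Big)\,n^{-\kappa}e^{-n(E-\tau)}.
\]
\end{theorem}

The last theorem removes the average over the ensemble.

\begin{theorem}\label{thm:typical}
Let $(\tau,R)$ lie in the tradeoff zone. For all large $n$, the ratios $\alpha_n(\calC)/\alpha_n$ and $\beta_n(\calC)/\beta_n$ have the following properties.
\begin{enumerate}[label=(\alph*)]
\item Both are at most $C$ for every codebook of $M$ words from $\calT(P_X)$. Both are at least $1/C$ with probability at least $1-e^{-cM}$.
\item Under the hypotheses of Theorem~\ref{thm:lattice}, for every $\epsilon>0$ there is $c_\epsilon>0$ such that both lie in $[1-\epsilon,1+\epsilon]$ with probability at least $1-e^{-c_\epsilon M}$.
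\item With probability at least $|\calX|^{-nM}$, both are at most $e^{-cn}$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (c), the exceptional probabilities in (a), and in (b) with $\epsilon<1$, equal $\exp\{-e^{nR+o(n)}\}$. By the Borel--Cantelli lemma, the ratios in (b) tend to $1$ almost surely. The corresponding statement in \cite{M2} is that they are $e^{o(n)}$.
\end{remark}

\begin{remark}
The power of $n$ jumps at the phase boundary. The frozen formula for $\kappa$ tends to $1$ as $\rho\to1$, while $\kappa=1/2$ at critical and sparse points. A connected singular channel has $\kappa=1$ at every frozen point.
\end{remark}

\section{Properties and Phase Structure}
\label{sec:phase}

\subsection{Location of the phases}

By \eqref{eq:identity}, $\Rc\ge\iota(Q^\circ)=R+\tau$. Hence every point of the zone with $\tau>0$ is sparse, and frozen points have $\tau<0$. The tradeoff interval named in \cite{M1} is $(0,I-R)$. For channels without zero entries the tradeoff in fact extends to negative thresholds, and the extension usually contains a frozen phase.

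\begin{proposition}\label{prop:zone}
Suppose that $W$ has no zero entries.
\begin{enumerate}[label=(\roman*)]
\item For $0<R<I$ we have $\tf(R)<0$. For $R>0$, both error exponents are positive if and only if \eqref{eq:zone} holds.
\item Suppose that $\bar\iota(y)=\sum_xP_X(x)\iota(x,y)$ is not constant. Then, for all but finitely many $R\in(0,I)$, there is $\epsilon>0$ such that $(\tau,R)$ is frozen for $\tf(R)<\tau<\tf(R)+\epsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Since $P_X\times P_Y\in\calQ$, the minimum of $J$ is zero. Therefore
\begin{equation}
t_0(R):=R+\tf(R)=\max\{\iota(Q):\ Q_Y=P_Y,\ I_Q\le R\}.
\label{eq:t0}
\end{equation}
For $R<I$, a maximizer $Q$ differs from $Q_W$, so $t_0(R)=I_Q-\Dc(Q)<R$. This $Q$ has $J(Q)=0$ and $J(Q)-\Dc(Q)=\iota(Q)-I_Q\ge\tf(R)$. By \eqref{eq:merhav}, the FA exponent vanishes for $\tau\le\tf(R)$. If $\tau\ge I-R$ or $R\ge I$, one of the exponents vanishes by \cite[Corollary~2]{M1}. Inside the zone, Theorem~\ref{thm:main} gives the exponents $E>\min J=0$ and $E-\tau=\Dc(Q^*)>0$.

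(ii) The function $t_0$ is concave, and $t_0(R)<I=t_0(I)$ for $R<I$. So it is strictly increasing on $(0,I)$. Also $t_0(R)\ge\iota(P_X\times P_Y)$. Hence distinct rates give distinct parameters $r\in[0,1)$ in \eqref{eq:tilt} at $t=t_0(R)$.

The marginal $Q_Y^\circ(y)$ is analytic in $r$, and its derivative at $r=0$ is $P_Y(y)[\bar\iota(y)-\E_{P_Y}\bar\iota]$, which is not identically zero. So $\Dm(Q^\circ)>0$ for all but finitely many $R$. Comparing $Q^\circ$ with a maximizer in \eqref{eq:t0} gives $\Dm(Q^\circ)+I_{Q^\circ}\le R$. For these rates, then, $\Rc(t_0(R))<R$, and the claim follows from the continuity of $\Rc(t)$.
\end{proof}

\subsection{False alarms beyond the zone}

The sparse formula for $\alpha_n$ persists at larger thresholds, including at rates above $I$. The proof is at the end of the appendix.

\begin{proposition}\label{prop:beyond}
Let $R>0$, $\tau>0$ and $I\le R+\tau<\max_\calQ\iota$. Put $Q^*=Q^\circ$, $s=r\ge1$, $E=\Dm(Q^\circ)+I_{Q^\circ}-R$ and $K=(2\pi\sigma^2)^{-1/2}$, and define $\mu_n$ by \eqref{eq:mu1}. Then $\alpha_n\asymp n^{-1/2}e^{-nE}$. Moreover, $\alpha_n\sim\mu_n([1,\infty))\,n^{-1/2}e^{-nE}$, where $n$ is restricted as in Theorem~\ref{thm:lattice} if $G_0=h\ZZ$.
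\end{proposition}

\section{Illustration: Z-Channel and Binary Symmetric Channel}
\label{sec:examples}

Take the Z-channel studied in \cite{M1}, with $W(0|0)=1$, $W(0|1)=p\in(0,1)$ and uniform input. The space $V$ is one-dimensional, so Lemma~\ref{lem:kkt}(b) forces $I_{Q^*}>R$, and the whole zone is sparse. Here $G_0=h\ZZ$, and with $q=Q^*_{Y|X}(0|1)$,
\[
h=\ln\frac{1+p}p,\qquad q=p+\frac{2(I-R-\tau)}h,\qquad e^{sh}=\frac{(1+p)(1-q)}{(1-p)q}.
\]
Also $\sigma^2=\frac12q(1-q)h^2$ and $E-\tau=\frac12D_{\rm b}(q\|p)$, where $D_{\rm b}$ is the binary divergence. Let $\varphi_n$ be the fractional part of $nq/2$. When $\varphi_n$ stays away from $0$ and $1$, Theorem~\ref{thm:lattice} gives
\[
\alpha_n\sim\frac{e^{-sh\varphi_n}}{1-e^{-sh}}\cdot\frac{e^{-nE}}{\sqrt{\pi nq(1-q)}},\qquad
\beta_n\sim\frac{e^{-(1-s)h(1-\varphi_n)}}{1-e^{-(1-s)h}}\cdot\frac{e^{-n(E-\tau)}}{\sqrt{\pi nq(1-q)}}.
\]

Next take the binary symmetric channel with crossover probability $0.1$. With uniform input, $Q_Y^\circ=P_Y$. Then $R\ge\Rc$ would give $E=0$, so the whole zone is again sparse. With $P_X=(3/4,1/4)$, we find $\bar\iota(0)\approx-0.298$ and $\bar\iota(1)\approx-0.549$. By Proposition~\ref{prop:zone}, a frozen phase with pre-factor of order $n^{-(1+\rho)/2}$ is now present at all but finitely many rates in $(0,I)$.

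\section{Conclusion and Outlook}
\label{sec:conclusion}

In the tradeoff zone, we have replaced the exponents of \cite{M1} by exact orders for every DMC, and by asymptotic equivalents under the hypotheses of Theorem~\ref{thm:lattice}. Both hold for all but a doubly exponentially small fraction of the codebooks. The pre-factor has a phase transition at $R=\Rc(R+\tau)$. Three questions remain.
\begin{enumerate}
\item \emph{Low thresholds.} For $\tau\le\tf(R)$, the constraint in \eqref{eq:E} is inactive and our change of measure does not apply.
\item \emph{Uniformity.} Our estimates are for fixed $(\tau,R)$. A version that is uniform near the edges of the zone would cover tests with a fixed FA level.
\item \emph{General alphabets.} The proof counts types, so the Gaussian channel needs a separate argument.
\end{enumerate}

\section*{Appendix -- Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
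\setcounter{equation}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

We first establish Lemma~\ref{lem:kkt} and a lemma on lattice sums. We then estimate Lipschitz functions of the likelihood ratio in each phase, and finally pass to the error probabilities.

\subsection{Proof of Lemma~\ref{lem:kkt}}

Since $\tau>\tf(R)$, no minimizer of $J$ is feasible in \eqref{eq:E}. Thus $E>\min_\calQ J$.

Write \eqref{eq:E} as the minimization of $\Dm(Q)+b$ subject to $b\ge0$, $b\ge I_Q-R$ and $\iota(Q)\ge t$. Slater's condition holds at $Q_W$. So there are multipliers $\rho\in[0,1]$ and $s\ge0$ such that every solution $Q^*$ minimizes
\begin{align*}
\mathcal L(Q)&=\Dm(Q)+\rho(I_Q-R)-s(\iota(Q)-t)\\
&=(1-\rho)\Dm(Q)+\rho\Dc(Q)+(\rho-s)\iota(Q)+\text{const}
\end{align*}
over $\calQ$, with $s(\iota(Q^*)-t)=0$ and $\rho(I_{Q^*}-R)=[I_{Q^*}-R]_+$.

If $s=0$, then $E=\min\mathcal L\le\min J$, which is false. So $s>0$ and $\iota(Q^*)=t$. If $s\ge\rho$, then
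\[
\mathcal L(Q^*)-\mathcal L(Q_W)=(1-\rho)\Dm(Q^*)+\rho\Dc(Q^*)+(s-\rho)(I-t)>0,
\]
which is also false. Hence $0<s<\rho$, and consequently $I_{Q^*}\ge R$ and $(1-\rho)(I_{Q^*}-R)=0$.

The term $\rho\Dc$ makes $\mathcal L$ strictly convex. It also gives $\mathcal L$ slope $-\infty$ in the direction of $Q_W$ at any $Q$ that vanishes somewhere on $\calS$. So $Q^*$ is unique and positive. Stationarity reads
\begin{equation}
\nabla\Dm+\rho\nabla I_Q=s\iota\quad\text{on }V,
\label{eq:stat}
\end{equation}
where $\nabla\Dm=\rho\xi$ and $\nabla I_Q=\ln(Q^*_{Y|X}/Q_Y^*)$. A function annihilates $V$ exactly when it depends on $x$ alone. This gives \eqref{eq:kkt}, and averaging under $Q^*$ shows that $a$ has zero mean.

For (b), note that $\iota(Q_W-Q^*)=I-t>0$, so $\iota\ne0$ on $V$. Suppose that $\xi=b\iota$ on $V$ for some real $b$. Then $\nabla\Dm=\rho b\iota$ and $\nabla I_Q=(\gamma-b)\iota$. Convexity gives $0=\Dm(Q_W)\ge\Dm(Q^*)+\rho b(I-t)$, so $b\le0$. Put $\rho'=-\rho b/(\gamma-b)\in[0,1)$. The convex function $\Dm(Q)+\rho'(I_Q-R)$ is stationary at $Q^*$, equals $E$ there, and is at most $J$ everywhere. This contradicts $E>\min J$.

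The multipliers are unique. Indeed, if $I_{Q^*}>R$, then $\rho=1$ and \eqref{eq:stat} determines $s$. If $I_{Q^*}=R$, then $\iota$ and $\nabla I_Q=\gamma\iota-\xi$ are independent, so \eqref{eq:stat} determines both.

For (c), if $\rho=1$, then \eqref{eq:kkt} has the form \eqref{eq:tilt}, so $Q^*=Q^\circ$, $s=r$ and $\Rc\ge R$. Conversely, let $\Rc\ge R$. Then $J(Q^*)=\Dm(Q^*)+I_{Q^*}-R\ge J(Q^\circ)$, so $Q^*=Q^\circ$. The pair $(\rho,s)=(1,r)$ then satisfies \eqref{eq:stat}, and the preceding paragraph gives $\rho=1$. \qed

\subsection{Sums over lattices}

On a real vector space with a given full lattice, Lebesgue measure is always normalized so that a fundamental cell has volume one.

\begin{lemma}\label{lem:lattice}
Let $\LL'$ be a full lattice in a Euclidean space $F$ of dimension $D$. Let $\pi:\LL'\to\RR^j\times\TT$ be a homomorphism whose $\RR^j$-component extends to a linear map $\pi'$ of $F$ onto $\RR^j$. Put $G'=\overline{\pi(\LL')}$.
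\begin{enumerate}[label=(\alph*)]
\item For each $c>0$ there is $C$ such that, for every translate of $\LL'$, every unit cube $B\subset\RR^j$ and every $L\ge0$,
\[
\sum_{v:\ \pi'(v)\in B,\ \|v\|\ge L\sqrt n}e^{-c\|v\|^2/n}\le Ce^{-cL^2/2}\,n^{(D-j)/2},
\]
where $v$ runs over the translate.
\item The quotient of $\RR^j\times\TT$ by $G'$ is compact. Let $v_n\in F$ and $a_n=(a_n',a_n'')\in\RR^j\times\TT$ satisfy $a_n'-\pi'(v_n)=o(\sqrt n)$. Then, for every continuous $\Phi$ of compact support,
\[
n^{-\frac{D-j}2}\sum_{l\in\LL'}\Phi\Big(\frac{v_n+l}{\sqrt n},\,a_n+\pi(l)\Big)
=\int_{\ker\pi'}\int\Phi(\zeta,a)\,\haar_{a_n+G'}(da)\,d\zeta+o(1).
\]
Here $d\zeta$ is normalized so that its product with Lebesgue measure on $\RR^j$ is Lebesgue measure on $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Extract the factor $e^{-cL^2/2}$. Each remaining term $e^{-c\|v\|^2/(2n)}$ is at most a constant times the integral of $e^{-c\|\cdot\|^2/(4n)}$ over a fundamental cell at $v$. These cells are disjoint and lie in the preimage of a cube of bounded side. The integral over that preimage is $O(n^{(D-j)/2})$.

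(b) Every point of $F$ is within a fixed distance of $\LL'$. So every point of $\RR^j$ is within a fixed distance of $\pi'(\LL')$, and the quotient is compact.

Replacing $(v_n,a_n)$ by $(v_n+l_n,a_n+\pi(l_n))$, with $l_n\in\LL'$, changes neither side. Choose $v_n+l_n$ within a bounded distance of the shortest solution of $\pi'(v)=\pi'(v_n)-a_n'$. After this replacement, $v_n=o(\sqrt n)$ and $a_n$ is bounded. It suffices to treat subsequences along which $a_n$ converges, say to $a_\infty$.

Let $\varpi_n$ be the measure against which $\Phi$ is integrated on the left. For a box $B\subset\ker\pi'$, consider the set where $\zeta$ projects into $B$ and $a\in[-L,L]^j\times\TT$. Its mass is $n^{-(D-j)/2}$ times the number of lattice points in a translate of $\sqrt nB\times[-L,L]^j$. Comparing with volumes, for large $L$ this mass lies between
\begin{equation}
(\mathrm{vol}\,B+o(1))(2L-C)^j\quad\text{and}\quad(\mathrm{vol}\,B+o(1))(2L+C)^j.
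\label{eq:count}
\end{equation}
So the $\varpi_n$ are locally bounded. Any vague limit point $\varpi$ is supported on $\ker\pi'\times(a_\infty+G')$.

Each $\varpi_n$ is invariant under translation by $(l/\sqrt n,\pi(l))$ for $l\in\LL'$. Taking $l$ fixed shows that $\varpi$ is invariant under $\{0\}\times G'$. For $\zeta\in\ker\pi'$, take $l_n$ within a bounded distance of $\sqrt n\zeta$. Then $\pi(l_n)$ is bounded and has a limit point in $G'$, so $\varpi$ is invariant under $(\zeta,0)$ as well. By uniqueness of Haar measure, $\varpi$ is a multiple of $d\zeta\otimes\haar_{a_\infty+G'}$. Letting $L\to\infty$ in \eqref{eq:count} shows that the multiple is $1$. The integral in (b) is continuous in $a_n$, and the claim follows.
\end{proof}

\subsection{Change of measure}

Put $\omega_n=Me^{-nR}$, so that $\omega_n\le1$ and $\omega_n\to1$. Define
\[
U(x^n,y^n)=\sum_i\iota(x_i,y_i)-nt,\qquad Z(y^n)=\sum_me^{U(x^n(m),y^n)},
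\]
with $U=-\infty$ when $W^n(y^n|x^n)=0$. Write $A_n(f)=\sum_{y^n}\Pn(y^n)f(Z(y^n))$. Then
\begin{equation}
\alpha_n(\calC)=A_n(\mathbf 1\{z\ge\omega_n\}),\qquad
\beta_n(\calC)=\omega_n^{-1}e^{n\tau}A_n(z\mathbf 1\{z<\omega_n\}).
\label{eq:ab}
\end{equation}
Let $\calF$ be the class of bounded Lipschitz functions on $[0,\infty)$ with $f(0)=0$. Each of them satisfies $|f(z+z')-f(z)|\le C_f\min\{1,z'\}$.

For $X^n$ uniform on $\calT(P_X)$, define a measure on $\RR$ and an effective number of codewords by
\[
\nu_{y^n}(du)=M\Pr\{U(X^n,y^n)\in du\},\qquad \Nb(y^n)=\int\min\{1,e^u\}\,\nu_{y^n}(du).
\]
Both depend only on the type of $y^n$. By permutation invariance, $U$ has the same law when $x^n\in\calT(P_X)$ is fixed and $y^n$ is uniform on its type class $\calT$. The function $\min\{1,z\}$ is subadditive, so for every codebook,
\begin{equation}
\frac1{|\calT|}\sum_{y^n\in\calT}\min\{1,Z(y^n)\}\le\min\{1,\Nb(\calT)\}.
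\label{eq:every}
\end{equation}

For a pair with $x^n\in\calT(P_X)$ and $U>-\infty$, let $\delta\in V$ be its array of joint counts minus $nQ^*$. Then $U=\iota(\delta)$, and $\delta$ lies in a fixed translate of $\LL$. For any $y^n$, let $v$ be its vector of letter counts minus $nQ_Y^*$, and put
\[
\Xi(y^n)=\sum_i\xi(y_i)-n(I_{Q^*}-R)=\xi(v)-n(I_{Q^*}-R).
\]
Let $p_n$ be the law of $\delta$ when $y^n$ is the response of the channel $Q^*_{Y|X}$ to $x^n$. Let $q_n$ be the law of $v$ when $y^n$ is i.i.d.\ $Q_Y^*$.

We have $E=\Dm(Q^*)+\rho(I_{Q^*}-R)$. Multiplying the relations of Lemma~\ref{lem:kkt} over the coordinates therefore gives
\begin{align}
\Pn(y^n)&=Q_Y^{*\otimes n}(y^n)\,e^{-nE-\rho\Xi},\label{eq:cm1}\\
Q_{Y|X}^{*\otimes n}(y^n|x^n)&=Q_Y^{*\otimes n}(y^n)\,e^{\gamma U-\Xi+nR}.\label{eq:cm2}
\end{align}
Summing \eqref{eq:cm2} over the pairs of each joint type yields, for any $\phi$,
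\begin{equation}
\int\phi\,d\nu_{y^n}=\frac{\omega_ne^{\Xi}}{q_n(v)}\sum_{\delta:\ \delta_Y=v}p_n(\delta)\,e^{-\gamma\iota(\delta)}\phi(\iota(\delta)).
\label{eq:nu}
\end{equation}
By Bayes' rule, \eqref{eq:cm2} also says that $Q^{*\otimes n}_{X|Y}(x^n|y^n)=P_X^{\otimes n}(x^n)e^{\gamma U-\Xi+nR}$. Sum this over $\calT(P_X)$, and use $1/|\calT(P_X)|\le(n+1)^{|\calX|}P_X^{\otimes n}(x^n)$. The result is
\begin{equation}
\Nb(y^n)\le\int e^{\gamma u}\,\nu_{y^n}(du)\le(n+1)^{|\calX|}e^{\Xi(y^n)}.
\label{eq:crude}
\end{equation}

Give $V$ the norm $\|\delta\|^2=\sum\delta^2/Q^*$. Give the zero-sum vectors on $\calY$ the norm $|v|^2=\sum v^2/Q_Y^*$ and their integer lattice. By the Cauchy--Schwarz inequality, $|\delta_Y|\le\|\delta\|$. Let $\mathfrak p$ and $\mathfrak q$ be the standard Gaussian densities on these two spaces, and let $\Delta$ have density $\mathfrak p$. The covariance of $\phi(\Delta)$ and $\phi'(\Delta)$ is $\langle\phi,\phi'\rangle$. The de Moivre--Laplace local theorem for multinomials gives
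\begin{equation}
p_n(\delta)\sim n^{-\dim V/2}\,\mathfrak p(\delta/\sqrt n),\qquad q_n(v)\sim n^{-(|\calY|-1)/2}\,\mathfrak q(v/\sqrt n),
\label{eq:llt}
\end{equation}
uniformly for arguments of size $O(\sqrt n)$. For all arguments,
\begin{equation}
p_n(\delta)\le Cn^{-\dim V/2}e^{-c\|\delta\|^2/n},\qquad q_n(v)\le Cn^{-(|\calY|-1)/2}e^{-c|v|^2/n}.
\label{eq:global}
\end{equation}
For deviations below a small multiple of $n$, this follows from Stirling's formula and Pinsker's inequality. For larger deviations, it follows from the usual exponential bound on the probability of a type, since half of the exponent absorbs the power of $n$.

The next two subsections prove the following statement.

\begin{proposition}\label{prop:core}
Put $b_n=n^{-\kappa}e^{-nE}$.
\begin{enumerate}[label=(\roman*)]
\item For each $\epsilon>0$ there are unions $\calG_n$ of type classes such that
\[
\sum_{y^n\notin\calG_n}\Pn(y^n)\min\{1,\Nb(y^n)\}\le\epsilon b_n,\qquad
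\sum_{y^n\in\calG_n}\Pn(y^n)\Nb(y^n)\le C_\epsilon b_n.
\]
\item There are measures $\mu^a$ on $(0,\infty)$, indexed by a compact group of cosets, and indices $a_n$, such that for each $f\in\calF$ the map $a\mapsto\int f\,d\mu^a$ is finite and continuous, and
\[
\E A_n(f)=b_n\Big[\int f\,d\mu^{a_n}+o(1)\Big].
\]
Every $\mu^a$ gives positive mass to $(0,\frac12)$ and to $(2,\infty)$. If $R\le\Rc$ or $d=0$, then $\mu^{a_n}=\mu_n$.
\end{enumerate}
\end{proposition}

\subsection{Sparse and critical points}

Here $\rho=1$ and $\gamma=s$. By \eqref{eq:cm1} and \eqref{eq:nu}, for a union $B$ of type classes,
\begin{equation}
\sum_{y^n\in B}\Pn(y^n)\int\phi\,d\nu_{y^n}=\omega_ne^{-nE}\sum_{\delta:\ \delta_Y\in B}p_n(\delta)\,e^{-s\iota(\delta)}\phi(\iota(\delta)),
\label{eq:single}
\end{equation}
where a type class is identified with its vector $v$. By \eqref{eq:global} and Lemma~\ref{lem:lattice}(a), this is $O(b_n)$ whenever $e^{-su}|\phi(u)|\le Ce^{-c|u|}$. The choice $\phi(u)=\min\{1,e^u\}$ proves (i) with $\calG_n=\calY^n$.

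For (ii), split $\calY^n$ into
\[
B_-=\{\Xi\le-n^{1/4}\},\qquad B_0=\{|\Xi|<n^{1/4}\},\qquad B_+=\{\Xi\ge n^{1/4}\}.
\]
By \eqref{eq:cm1}, $\Pn(B_+)\le e^{-nE-n^{1/4}}=o(b_n)$.

To evaluate \eqref{eq:single} on $B_-$ and $B_0$, let $\phi$ be continuous and decay as above. We apply \eqref{eq:llt} and Lemma~\ref{lem:lattice}(b) to $\LL$, with $\pi=\iota$. Part (a) of that lemma allows truncation to compact sets. The integral of $\mathfrak p$ over $\ker\iota$ is the density of $\iota(\Delta)$ at zero, namely $(2\pi\sigma^2)^{-1/2}$.

At a sparse point $I_{Q^*}>R$, so $B_-$ eventually contains every $v$ of size $O(\sqrt n)$. At a critical point, $\xi$ is non-zero on $\ker\iota$ by Lemma~\ref{lem:kkt}(b). The half-space $\{\xi<0\}$ then carries half of the integral, and its boundary carries none. Approximating the indicators by continuous functions of $\delta/\sqrt n$, we find in both cases that \eqref{eq:single} is $o(b_n)$ for $B=B_0$, while for $B=B_-$ it equals
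\begin{equation}
b_n\Big[K\int\phi(u)e^{-su}\,\haar_{u_n+G_0}(du)+o(1)\Big].
\label{eq:br}
\end{equation}
Since $\E|f(Z(y^n))|\le C_f\Nb(y^n)$, the set $B_0$ contributes $o(b_n)$ to $\E A_n(f)$.

It remains to show that on $B_-$ the codewords contribute separately. Fix $\theta\in(s,1)$. For $f\in\calF$,
\[
|f(z+z')-f(z)-f(z')|\le C\min\{1,z,z'\}\le C\min\{1,z\}^{1-\theta}\min\{1,z'\}^{\theta}.
\]
Add the $M$ terms of $Z$ one at a time, with $z$ the partial sum and $z'$ the new term. Independence and Jensen's inequality give
\[
\Big|\E f(Z(y^n))-\int f(e^u)\,\nu_{y^n}(du)\Big|\le C\,\Nb(y^n)^{1-\theta}\int\min\{1,e^{\theta u}\}\,\nu_{y^n}(du).
\]
By \eqref{eq:crude}, $\Nb\to0$ uniformly on $B_-$. By \eqref{eq:single}, the total error is thus $o(b_n)$.

Now \eqref{eq:br} with $\phi(u)=f(e^u)$ proves the expansion in (ii). The measure $\mu^a$ is \eqref{eq:mu1} with $u_n$ replaced by $a\in\RR/G_0$. Its continuity and positivity properties are immediate. \qed

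\subsection{Frozen points}

Here $I_{Q^*}=R$ and $\rho,\gamma\in(0,1)$. Let $V_1$ and $\LL_1$ be the images of $V$ and $\LL$ under $\delta\mapsto\delta_Y$. The lattice $\LL_1$ is generated by differences of unit vectors at output letters with a common neighbor. So it consists of all integer vectors with zero sum on each component of the graph, and $\dim V_1=|\calY|-k$.

Only those $y^n$ whose vector $v$ lies in a certain translate of $\LL_1$ can have $Z>0$, and we consider only them. For such $v$, the arrays with $\delta_Y=v$ form a translate of $\LL_0$; we set $p_n(\delta)=0$ if a count is negative. Define
\[
\zeta=\frac v{\sqrt n},\qquad \eta=\Xi+\frac{d-1}2\ln n,\qquad w=\iota(\delta)+H\in\RR/H.
\]
The value of $w$ depends only on $v$. In the singular case, $w$ is a real number and we put $j=2$. In the non-singular case, $\RR/H$ is compact, and we put $j=1$ and $|w|=0$. In both cases $d=k+j-2$.

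We shall apply Lemma~\ref{lem:lattice} in two settings.
\begin{itemize}
\item The \emph{inner} sum is over $\LL_0$. We take $\pi=\iota$ in the non-singular case and $\pi=0$ in the singular case, so the rank of $\pi'$ is $2-j$.
\item The \emph{outer} sum is over $\LL_1$, with $\pi(\delta_Y)=(\xi(\delta),\iota(\delta)+H)$. By Lemma~\ref{lem:kkt}(b), $\pi'$ is onto $\RR^j$. The closure of the image of $\pi$ is $G$. The pairs $(\eta,w)$ lie in a single coset $a_n+G$, and the offset in the lemma is $O(\ln n)$.
\end{itemize}
The powers of $n$ combine according to
\begin{equation}
\rho\,\frac{d-1}2-\frac{|\calY|-1}2+\frac{\dim V_1-j}2=\rho\,\frac{d-1}2-\frac{d+1}2=-\kappa.
\label{eq:powers}
\end{equation}

\paragraph{Step 1: domination.}
Insert \eqref{eq:global} into \eqref{eq:nu}, and use $e^{-\gamma u}\min\{1,e^u\}\le e^{-c|u|}$. The norm $\|\delta\|$ is at least $|v|$, and at least the norm of the projection of $\delta$ onto $V_0$. Lemma~\ref{lem:lattice}(a) for the inner sum therefore gives
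\begin{equation}
q_n(v)\Nb\le Ce^{\Xi}n^{-\frac{\dim V_1+2-j}2}e^{-c|\zeta|^2-c|w|}
=Cn^{-\frac{|\calY|-1}2}e^{-c|\zeta|^2}e^{\eta-c|w|}.
\label{eq:Nbound}
\end{equation}
Fix $0<\theta<\min\{\rho,1-\rho\}$. Using $\min\{1,x\}\le x^{\rho\pm\theta}$, with the sign opposite to that of $\eta$, we get
\begin{equation}
e^{-\rho\eta}\min\{1,e^{\eta-c|w|}\}\le e^{-c'(|\eta|+|w|)}
\label{eq:decay}
\end{equation}
for some $c'>0$. By \eqref{eq:cm1}, the type class $\calT$ with vector $v$ has
\begin{equation}
\Pn(\calT)=e^{-nE}\,n^{\rho(d-1)/2}\,e^{-\rho\eta}\,q_n(v).
\label{eq:PT}
\end{equation}
Combining \eqref{eq:global} with \eqref{eq:powers}--\eqref{eq:PT},
\begin{equation}
\Pn(\calT)\min\{1,\Nb\}\le Cb_n\,n^{-\frac{\dim V_1-j}2}\,e^{-c(|\zeta|^2+|\eta|+|w|)}.
\label{eq:dom}
\end{equation}

Take $\calG_n=\{|\zeta|,|\eta|,|w|\le L\}$. Sum \eqref{eq:dom} over its complement, applying Lemma~\ref{lem:lattice}(a) to the outer sum on each unit cube. The result is at most $Ce^{-cL}b_n$, which gives the first bound in (i) for large $L$. The second bound follows in the same way from \eqref{eq:Nbound} and \eqref{eq:PT}.

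\paragraph{Step 2: the conditional law of $Z$.}
In the non-singular case, let $\mathfrak p_1(\zeta)$ be the density of $(\Delta_Y,\iota(\Delta))$ at $(\zeta,0)$. In the singular case, let it be the density of $\Delta_Y$ at $\zeta$. Put $g=\mathfrak p_1/\mathfrak q$ on $V_1$. This function is continuous and positive. It is also bounded, because $\mathfrak p_1(\zeta)$ is a constant times $e^{-\|\delta\|^2/2}$ for some $\delta$ with $\delta_Y=\zeta$.

Choose a linear right inverse $\mathsf L:V_1\to V$ of $\delta\mapsto\delta_Y$, with $\iota\circ\mathsf L=0$ in the non-singular case. In \eqref{eq:nu}, write $\delta=\mathsf Lv+\delta_0$ with $\delta_0\in V_0$. Consider any sequence of types along which $(\zeta,\eta,w)$ converges, and use the same letters for the limit.

Apply \eqref{eq:llt} and Lemma~\ref{lem:lattice}(b) to the sum over $\delta_0$, truncating by \eqref{eq:global} and Lemma~\ref{lem:lattice}(a). Since $\LL/\LL_0\cong\LL_1$, Lebesgue measure on $V$ is the product of those on $V_0$ and $V_1$. So the integral of $\mathfrak p(\mathsf L\zeta+\cdot)$ over the inner kernel is $\mathfrak p_1(\zeta)$. The power of $n$ is the one in \eqref{eq:Nbound}. Hence, for continuous $\phi$ with $|\phi(u)|\le C\min\{1,e^u\}$,
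\[
\int\phi\,d\nu_{y^n}\longrightarrow e^\eta g(\zeta)\int\phi(u)e^{-\gamma u}\,\haar_{w+H}(du).
\]

By independence of the codewords,
\[
\E e^{-\theta Z(y^n)}=\Big[1-\frac1M\int(1-e^{-\theta e^u})\,\nu_{y^n}(du)\Big]^M.
\]
Comparing with \ref{T2}, we see that $Z(y^n)$ converges in law to $S(e^\eta g(\zeta),w)$. The Laplace transform of $S(\lambda,w)$ is continuous in $(\lambda,w)$, and hence so is $\Psi(\lambda,w)=\E f(S(\lambda,w))$. Since the sequence of types was arbitrary,
\begin{equation}
\E f(Z(y^n))=\Psi(e^\eta g(\zeta),w)+o(1),
\label{eq:cond}
\end{equation}
uniformly for $(\zeta,\eta,w)$ in compact sets.

\paragraph{Step 3: the sum over output types.}
For each coset $a+G$, define
\begin{equation}
\int f\,d\mu^a=\int_{\ker\pi'}\mathfrak q(\zeta)\int e^{-\rho\eta}\,\Psi(e^\eta g(\zeta),w)\,\haar_{a+G}(d\eta,dw)\,d\zeta,
\label{eq:mua}
\end{equation}
where $\pi'$ is the outer map. We have $|\Psi(\lambda,w)|\le C\min\{1,\lambda e^{-c|w|}\}$, and $g$ is bounded. By \eqref{eq:decay}, the integral converges uniformly in $a$. It is therefore finite and continuous in $a$.

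Multiply \eqref{eq:cond} by \eqref{eq:PT} and by a continuous, compactly supported cutoff in $(\zeta,\eta,w)$, and sum over $v$. By \eqref{eq:llt}, \eqref{eq:powers} and Lemma~\ref{lem:lattice}(b), the sum is $b_n$ times the cut-off version of \eqref{eq:mua} at $a=a_n$, plus $o(b_n)$. The cutoff can be removed by \eqref{eq:dom} and the uniform convergence of \eqref{eq:mua}. This proves the expansion in (ii).

For positivity, note that $\Pr\{S(\lambda,w)>2\}>0$ always. In the non-singular case, $S>0$ almost surely. For large $L$, the points below $-L$ contribute less than $1/4$ in mean, and independently there is a positive probability of no other points. So $\Pr\{0<S<\frac12\}>0$. In the singular case, $S$ is $e^w$ times a Poisson variable, so this probability is positive for $w<-1$. Every coset contains such points, because the quotient by $G$ is compact. Hence $\mu^a$ gives positive mass to both intervals.

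Finally, let $d=0$. Then $\LL_1$ is the lattice of all zero-sum integer vectors, so $\mathfrak p_1$ and $\mathfrak q$ refer to the same measure on $V_1$. The coordinates $\phi_i(\zeta)$ are orthonormal for $|\cdot|$. Given $\iota(\Delta)=0$, the vector $\Delta_Y$ has covariance $\Sigma$ in these coordinates. So $g$ is given by \eqref{eq:g}. On $\ker\pi'=\{\phi_1(\zeta)=0\}$, the measure $\mathfrak q(\zeta)\,d\zeta$ is $(2\pi\sigma_\xi^2)^{-1/2}$ times the standard Gaussian law. Thus \eqref{eq:mua} is \eqref{eq:mu2}. \qed

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:lattice}}

For large $n$, both functions in \eqref{eq:ab} are at most $2\min\{1,z\}$. They are at least $\min\{1,[z-2]_+\}$ and $\min\{z,[\frac12-z]_+\}$, respectively. These three bounds belong to $\calF$. Their integrals against $\mu^a$ are positive and continuous on a compact set. Proposition~\ref{prop:core}(ii) now gives Theorem~\ref{thm:main}(a).

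Under the hypotheses of Theorem~\ref{thm:lattice}, the indices $a_n$ stay in a compact set on which $\mu^a(\{1\})=0$. For $R\le\Rc$, this is clear from \eqref{eq:mu1}. For $R>\Rc$ and $d=0$, it follows from \ref{T2}, because the intensity of $S(\lambda,w)$ has infinite mass.

For large $n$, each function in \eqref{eq:ab}, and its version with $\omega_n$ replaced by $1$, lies between two fixed functions $f_\epsilon^\pm\in\calF$ with
\[
0\le f^+_\epsilon(z)-f^-_\epsilon(z)\le2\,[\,2-|z-1|/\epsilon\,]_+.
\]
The $\mu^a$-integral of the right side is continuous in $a$, and on our compact set it decreases to zero as $\epsilon\downarrow0$. By Dini's theorem, the convergence is uniform there. The coefficients in Theorem~\ref{thm:lattice} are bounded away from zero, as shown above. Applying Proposition~\ref{prop:core}(ii) to $f^\pm_\epsilon$ proves Theorem~\ref{thm:lattice}.

For Theorem~\ref{thm:main}(b), it suffices to show that $\mu_n(dz)=Kz^{-s-1}dz$. For $R\le\Rc$, this is \eqref{eq:mu1} with $G_0=\RR$. For $R>\Rc$, we have $H=\RR$ and $G=\RR$. Since
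\[
\int(1-e^{-\theta e^u})e^{-\gamma u}\,du=c_\gamma\theta^\gamma,\qquad c_\gamma=\Gamma(1-\gamma)/\gamma,
\]
the variable $S(\lambda,w)$ has the law of $(c_\gamma\lambda)^{1/\gamma}S_\gamma$. In \eqref{eq:mu2}, change variables from $\eta$ to $z=(c_\gamma e^\eta g(\zeta))^{1/\gamma}S_\gamma$. This gives
\[
\int f\,d\mu_n=\frac{\gamma\,c_\gamma^\rho\;\E S_\gamma^s\;\E_\zeta\,g(\zeta)^\rho}{\sqrt{2\pi\sigma_\xi^2}}\int_0^\infty f(z)z^{-s-1}\,dz.
\]
By \ref{T2}, $\E S_\gamma^s=\Gamma(1-\rho)/\Gamma(1-s)$. A Gaussian integral gives $\E_\zeta\,g(\zeta)^\rho=(2\pi\sigma^2\det\Sigma)^{-\rho/2}(\det\Omega)^{-1/2}$. The coefficient is therefore \eqref{eq:K}. \qed

\subsection{Proof of Theorem~\ref{thm:typical}}

By \eqref{eq:every} and Proposition~\ref{prop:core}(i), every codebook has $A_n(\min\{1,z\})\le Cb_n$. With \eqref{eq:ab} and Theorem~\ref{thm:main}(a), this is the upper bound in (a).

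Fix $f\in\calF$ and $\epsilon>0$. By \eqref{eq:every}, the part of $A_n(f)$ outside $\calG_n$ is at most $C_f\epsilon b_n$ in absolute value, for every codebook. Replacing one codeword $x^n$ by $\tilde x^n$ changes the part inside $\calG_n$ by at most
\[
C_f\sum_{y^n\in\calG_n}\Pn(y^n)\big[\min\{1,e^{U(x^n,y^n)}\}+\min\{1,e^{U(\tilde x^n,y^n)}\}\big].
\]
By permutation invariance, this equals $(2C_f/M)\sum_{\calG_n}\Pn\Nb$, which is at most $2C_fC_\epsilon b_n/M$. Hence \ref{T1} gives
\[
\Pr\{|A_n(f)-\E A_n(f)|>3C_f\epsilon b_n\}\le2\exp\{-\epsilon^2M/(2C_\epsilon^2)\}.
\]
Apply this, with $\epsilon$ small enough, to the finitely many bounding functions used in the previous subsection. This proves the lower bound in (a), and it proves (b).

For (c), take a codebook that repeats one fixed word $M$ times. Its probability is at least $|\calX|^{-nM}$. We have $\min\{1,Z\}\le Z^s=(Z^\gamma)^\rho$. By Jensen's inequality and \eqref{eq:crude}, the average of $Z^s$ over a type class is at most
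\[
\Big(M^{\gamma-1}\int e^{\gamma u}\,\nu_{y^n}(du)\Big)^\rho\le M^{s-\rho}(n+1)^{|\calX|}e^{\rho\Xi}.
\]
By \eqref{eq:cm1}, $A_n(\min\{1,z\})\le M^{s-\rho}(n+1)^{|\calX|}e^{-nE}$. Since $s<\rho$, this is exponentially smaller than $b_n$. \qed

\subsection{Proof of Proposition~\ref{prop:beyond}}

Identity \eqref{eq:single} uses only the form \eqref{eq:tilt}, so it remains valid. Put
\[
T_n(z)=\sum_{y^n}\Pn(y^n)\,\nu_{y^n}([\ln z,\infty)).
\]
The evaluation leading to \eqref{eq:br} applies with $B=\calY^n$ to every bounded continuous $\phi$ that vanishes near $-\infty$. In particular, $T_n(z)\asymp n^{-1/2}e^{-nE}$ for each fixed $z>0$. Under the stated restriction on $n$, the Dini argument above shows that $\sqrt n\,e^{nE}T_n(1-\epsilon)-\mu_n([1,\infty))$ tends to zero as $n\to\infty$ and then $\epsilon\downarrow0$. The same holds with $T_n(1)$ in place of $T_n(1-\epsilon)$.

Since $1/|\calT(P_X)|\le(n+1)^{|\calX|}P_X^{\otimes n}(x^n)$ on $\calT(P_X)$, every $y^n$ satisfies
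\[
\E Z(y^n)\le\epsilon_n:=(n+1)^{|\calX|}e^{-n\tau}.
\]
A single term $e^U\ge1$ causes a false alarm, and $\nu_{y^n}([0,\infty))\le\epsilon_n$. Bonferroni's inequality gives $\alpha_n\ge(1-\epsilon_n)T_n(1)$.

For the upper bound, fix a small $\epsilon>0$, and let $n$ be so large that $\omega_n\ge1-\epsilon/2$. If $Z\ge\omega_n$, then one of three events occurs.
\begin{itemize}
\item Some term of $Z$ is at least $1-\epsilon$. This has probability at most $T_n(1-\epsilon)$.
\item Some term is at least $\epsilon$, and the others sum to at least $\epsilon/2$. By independence and Markov's inequality, this has probability at most $2\epsilon_nT_n(\epsilon)/\epsilon$.
\item The terms smaller than $\epsilon$ sum to at least $1/2$. By the Chernoff bound for independent variables in $[0,\epsilon]$, this has probability at most $(2e\epsilon_n)^{1/(2\epsilon)}$.
\end{itemize}
Once $\tau/(2\epsilon)>E$, the last two bounds are $o(n^{-1/2}e^{-nE})$. Both claims follow. \qed

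\begin{thebibliography}{99}\small

\bibitem{M1} N.~Merhav, ``Soft covering through the lens of hypothesis testing,'' arXiv:2605.19573, 2026.

\bibitem{M2} N.~Merhav, ``Soft covering via hypothesis testing: Typical-code exponents and mismatched detection,'' arXiv:2606.08124, 2026.

\bibitem{M3} N.~Merhav, ``A statistical-physics refinement of soft covering,'' arXiv:2605.01839, 2026.

\bibitem{Wyner} A.~D.~Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~21, 1975.

\bibitem{HV} T.~S.~Han and S.~Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~39, 1993.

\bibitem{PTM} M.~Bastani Parizi, E.~Telatar and N.~Merhav, ``Exact random coding secrecy exponents for the wiretap channel,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~63, 2017.

\bibitem{YT} L.~Yu and V.~Y.~F.~Tan, ``R\'enyi resolvability and its applications to the wiretap channel,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~65, 2019.

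\bibitem{YC} S.~Yagli and P.~Cuff, ``Exact exponent for soft covering,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~65, 2019.

\bibitem{Cuff} P.~Cuff, ``Soft covering with high probability,'' \emph{Proc.\ IEEE Int.\ Symp.\ Inf.\ Theory}, 2016.

\bibitem{HPW} X.~He, S.~S.~Pradhan and A.~Winter, ``On the strong converse exponent and error exponent of the classical soft covering,'' arXiv:2409.18307.

\bibitem{LLY} S.-B.~Li, K.~Li and L.~Yu, ``Two-parameter R\'enyi information quantities with applications to privacy amplification and soft covering,'' arXiv:2511.02297, 2025.

\bibitem{CGLQ} H.-C.~Cheng, L.~Gao, S.-B.~Li and H.~Qiu, ``Exponential analysis for trace-distance errors in quantum information theory,'' arXiv:2611.34468, 2026.

\bibitem{WM} N.~Weinberger and N.~Merhav, ``Codeword or noise? Exact random coding exponents for joint detection and decoding,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~60, 2014.

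\bibitem{CC} L.~Chen and D.~Cao, ``Second-order detectability of local channel perturbations with random codebooks,'' arXiv:2612.05113, 2026.

\bibitem{AW} Y.~Altu\u{g} and A.~B.~Wagner, ``Refinement of the random coding bound,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~60, 2014.

\bibitem{SMG} J.~Scarlett, A.~Martinez and A.~Guill\'en i F\`abregas, ``Mismatched decoding: Error exponents, second-order rates and saddlepoint approximations,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~60, 2014.

\bibitem{Honda} J.~Honda, ``Comprehensive analysis on exact asymptotics of random coding error probability,'' arXiv:1707.04401, 2017.

\bibitem{BR} R.~R.~Bahadur and R.~Ranga Rao, ``On deviations of the sample mean,'' \emph{Ann.\ Math.\ Statist.}, vol.~31, 1960.

\bibitem{BKL} A.~Bovier, I.~Kurkova and M.~L\"owe, ``Fluctuations of the free energy in the REM and the $p$-spin SK models,'' \emph{Ann.\ Probab.}, vol.~30, 2002.

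\bibitem{BBM} G.~Ben Arous, L.~V.~Bogachev and S.~A.~Molchanov, ``Limit theorems for sums of random exponentials,'' \emph{Probab.\ Theory Related Fields}, vol.~132, pp.~579--612, 2005.

\bibitem{McD} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge University Press, 1989.

\bibitem{Sato} K.~Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press, 1999.

\end{thebibliography}

\end{document}
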